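# THE LIMIT AND THE RATE OF UNIFORM CONVERGENCE OF THE EMPIRICAL DISTRIBUTION OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

> Let $D_n$ be the largest difference, over convex sets, between an arbitrary distribution $P$ in $R^k$ and the empirical distribution of $n$ independent observations from $P$. Let $w(t)$ be the supremum of the masses of measures $Q\le P$ carried by halfspaces of $Q$-measure less than $t$. Then $D_n\to w(0+)$ with probability 1, and this limit is evaluated in terms of boundaries of convex sets. For every $n$, $ED_n+n^{-1/2}$ is bounded above and below in terms of $w$. In particular, for $0<\alpha<\frac12$, $D_n=O(n^{-\alpha})$ with probability 1 if and only if $w(t)=O(t^\alpha)$. The convex sets form a Donsker class for $P$ if and only if they are pregaussian.

**1. Introduction.** A convex region is often chosen after the data have been seen, as in the estimation of a density contour (Hartigan, 1987). The fraction of the sample in the region may then misstate its probability by as much as
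$$D_n=\sup_{C\in\mathscr C}|P_n(C)-P(C)|.$$
Here $\mathscr C$ is the family of Borel convex sets in $R^k$, and $P_n$ is the empirical distribution of $n$ independent observations from $P$.

Extending a sufficient condition of Ranga Rao (1962), Eddy and Hartigan (1977) determined when $D_n\to0$ with probability 1. The distribution must split into countably many parts, each lying in a flat and putting no mass on relative boundaries of convex subsets of that flat. Further criteria are due to Elker, Pollard and Stute (1979) and, for general classes, to Steele (1978) and Talagrand (1987). Steele's subadditive method also shows that $D_n$ has a constant limit.

Rates have been obtained under assumptions on a density. Stute (1977) and Dudley (1982) gave upper and lower bounds on a cube, and Bolthausen (1978) proved the central limit theorem for the uniform distribution on a square. For $k\ge4$, Kur, Dagan and Rakhlin (2019) showed that $ED_n=O(n^{-2/(k+1)})$ when $P$ is log-concave; see also Han (2021). These upper bounds come from the entropy of convex sets in the Hausdorff distance, and give no necessary condition on $P$.

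For one particular convex set, the hull of the sample, the missing probability is related to the *wet part* of $P$, the union of the halfspaces of small probability. Bárány and Larman (1988) showed this for uniform distributions on convex bodies. Bárány, Fradelizi, Goaoc, Hubard and Rote (2020) treated arbitrary $P$, with an unavoidable logarithmic loss, and Pafis (2026) characterized the distributions for which there is no loss.

The wet part of $P$ does not control $D_n$, since the troublesome mass may lie deep inside the support. The remedy is to look at every measure below $P$. Let $w(t)$ be the supremum of the masses of measures $Q\le P$ which are carried by the union of the open halfspaces $H$ with $Q(H)<t$. This paper shows that $w$ governs $D_n$ for every $P$. Theorem 1 identifies the limit of $D_n$ with $w(0+)$, and with a maximal boundary mass; the theorem of Eddy and Hartigan is the case of a zero limit. The main result, Theorem 2, is that for an absolute constant $K$ and all $P$, $k$ and $n$,
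$$\frac1{K\sqrt n}\sup_{t\ge1/n}\frac{w(t)}{\sqrt t}\;\le\;ED_n+\frac1{\sqrt n}\;\le\;\frac{Kk}{\sqrt n}\int_{1/n}^\infty\frac{w(t)}{t^{3/2}}\,dt.\tag{1}$$
This gives a necessary and sufficient condition for each rate $n^{-\alpha}$, $0<\alpha<\frac12$, with no logarithmic loss. Theorem 3 shows that the central limit theorem holds over $\mathscr C$ as soon as the Gaussian limit process has bounded, uniformly continuous paths.

For example, if $P$ is an equal mixture of the uniform distributions on a disc and on a circle inside it, the wet part has vanishing probability but $D_n\to\frac12$. If $P$ has masses $q_i$ at distinct points of a circle, then $D_n\to0$ and $w(t)=\sum\min(q_i,t)$, so every exponent $\alpha$ above occurs. When $q_i$ is proportional to $i^{-2}$, $w(t)$ has order $\sqrt t$ and $ED_n=\frac12\sum E|P_n\{x_i\}-q_i|$ has order $n^{-1/2}\log n$. Thus the integral in (1) cannot be replaced by the supremum. The two sides of (1) never differ by more than a factor of order $k\log(en)$, but in such borderline cases (1) does not fix the exact order.

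**2. The limit of the discrepancy over convex sets.** Sets and measures will be Borel, and halfspaces will be open unless called closed. The total mass of $Q$ is $|Q|$, its restriction to $A$ is $Q|_A$, and conv denotes convex hull. The *depth* $d(x,Q)$ is the infimum of $Q(H)$ over halfspaces $H$ containing $x$. A measure $Q$ is *$t$-shallow* if $d(x,Q)<t$ for $Q$-almost all $x$. Thus
$$w(t)=\sup\{|Q|: Q\le P,\ Q\text{ is }t\text{-shallow}\}.$$
The function $w$ is nondecreasing. If $Q$ is $t$-shallow then $aQ$ is $at$-shallow, and so
$$\min(t,1)\le w(t)\le1,\qquad w(st)\le s\,w(t)\quad(s\ge1).\tag{2}$$

Let $\mathscr C_0$ consist of the empty set and the polytopes with rational vertices. For a finite measure $Q$, a convex set is approximated in $Q$-measure from inside by compact sets, and hence by their convex hulls. A compact convex set is approximated from outside by members of $\mathscr C_0$. Taking $Q=P+P_n$ shows that the suprema over $\mathscr C$ below may be restricted to $\mathscr C_0$, and are measurable. Likewise, strict separation of a point from a compact convex set shows that rational halfspaces suffice in the definition of depth.

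Following Eddy and Hartigan, remove from $P$ its atoms, then what remains on lines of positive measure, and so on. This gives a countable sum $P=\sum P^{(i)}$, where $P^{(i)}$ is carried by a flat $F_i$ and vanishes on every flat not including $F_i$. The $F_i$ are distinct, and $P^{(i)}=P|_{E_i}$ for disjoint sets $E_i\subset F_i$. Let $\partial_iC$ be the boundary of $C\cap F_i$ in the space $F_i$, and put
$$\beta(C)=\sum_iP^{(i)}(\partial_iC).$$

A set $U$ will be called *extreme* if $x_0\notin\operatorname{conv}(x_1,\dots,x_{k+1})$ for $P^{\otimes(k+2)}$-almost all $(x_0,\dots,x_{k+1})\in U^{k+2}$. By the theorems of Fubini and Carathéodory, the hull of a finite or infinite sample from $P(\cdot\mid U)$ then meets $U$ in a $P$-null set, with probability 1.

Given $y_1,\dots,y_j$, say that $y$ *advances on* $x$ if $x$ is strictly nearer to $\operatorname{conv}(y_1,\dots,y_j,y)$ than to $\operatorname{conv}(y_1,\dots,y_j)$. The empty set is at infinite distance.

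LEMMA 1. (a) *If $x\notin\operatorname{conv}(y_1,\dots,y_j)$, the points which advance on $x$ include a halfspace containing $x$.*

(b) *If the law of $(Y_1,\dots,Y_{j+1},X)$ is unchanged by permuting the $Y$'s, the probability that $Y_{j+1}$ advances on $X$, given the list $Y_1,\dots,Y_j$, is at most $(k+1)/(j+1)$.*

PROOF. The case $j=0$ is trivial. For (a), let $z$ be the point of the hull nearest to $x$, and take $\{y:\langle y-z,x-z\rangle>0\}$. For (b), the point of $\operatorname{conv}(Y_1,\dots,Y_{j+1})$ nearest to $X$ is in the hull of at most $k+1$ of the $Y$'s. Deleting any other one leaves the distance unchanged, and symmetry gives the bound. ∎

LEMMA 2. (a) *For each $C\in\mathscr C$ there is an extreme set of probability $\beta(C)$.*

(b) *For each extreme $U$ there is $C\in\mathscr C$ with $\beta(C)\ge P(U)$.*

(c) *There is an extreme $U$ with $P(U)\ge w(0+)$.*

PROOF. (a) Take $U=\bigcup(E_i\cap\partial_iC)$. Let $X_0,\dots,X_{k+1}$ be independent with law $P$, and let $X_a\in E_{i(a)}$. With probability 1, whenever $X_a$ lies in the flat spanned by some of the other points, that flat includes $F_{i(a)}$.

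Suppose that all the points are in $U$ and that $X_0$ is in the hull of the rest. After relabelling, $X_0$ is in the relative interior of a simplex with vertices $X_1,\dots,X_r$, spanning a flat $F$. Each of $X_0,\dots,X_r$ lies in the flat spanned by the other $r$, so $F_{i(a)}\subset F$ for $0\le a\le r$. Each vertex is therefore a limit of points of $C\cap F$. Moving the vertices slightly to such points keeps $X_0$ interior to the simplex in $F$. Hence $X_0$ is interior to $C\cap F_{i(0)}$ in $F_{i(0)}$, contrary to $X_0\in\partial_{i(0)}C$.

(b) Assume $P(U)>0$, and let $C$ be the hull of an infinite sample from $P(\cdot\mid U)$. With probability 1, $P(C\cap U)=0$, and for each $i$ the closure of $C\cap F_i$ includes the support of $P^{(i)}|_U$. Then $P^{(i)}$-almost every point of $U$ is in $\partial_iC$.

(c) Choose $1/r$-shallow measures $Q_r=f_rP$ with $0\le f_r\le1$ and $|Q_r|\to w(0+)$. Along a subsequence, $f_r\to f$ weakly in $L^2(P)$, where $0\le f\le1$ and $\int f\,dP=w(0+)$. Testing against products of functions shows that the $(k+2)$-fold tensor powers also converge weakly.

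If $x_0\in\operatorname{conv}(x_1,\dots,x_{k+1})$, every halfspace containing $x_0$ contains one of the other points. This event therefore has $Q_r^{\otimes(k+2)}$-measure at most $(k+1)/r$, and is null for $(fP)^{\otimes(k+2)}$. Take $U=\{f>0\}$. ∎

THEOREM 1. *For every distribution $P$ in $R^k$, with probability 1,*
$$\lim_{n\to\infty}D_n=w(0+)=\max_{C\in\mathscr C}\beta(C).$$

PROOF. Fix $t>0$ and $C\in\mathscr C_0$ nonempty. Start with $A=R^k$. As long as some halfspace $H$ disjoint from $C$ has $P(H\cap A)\ge t$, replace $A$ by $A-H$. This stops after at most $1/t$ steps. Every point of $A-C$ is then in a halfspace $H$ with $P(H\cap A)<t$. So $P|_{A-C}$ is $t$-shallow, and $P(A-C)\le w(t)$.

For an inner approximation, assume $P(C)>0$; otherwise use the empty set. Let $A'$ be the hull of $m$ observations from $P(\cdot\mid C)$. The points of $C$ with $d(x,P|_C)<t$ have probability at most $w(t)$. By Lemma 1, any other point of $C$ is outside $A'$ with probability at most $(k+1)/(mt)$. With $m=\lceil(k+1)/t^2\rceil$, some choice of $A'$ therefore has $P(C-A')\le w(t)+t$.

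Thus
$$(P_n-P)(A')-w(t)-t\le(P_n-P)(C)\le(P_n-P)(A)+w(t).$$
Both $A$ and $A'$ are intersections of closed halfspaces, in number bounded in terms of $k$ and $t$. Over such sets $P_n\to P$ uniformly with probability 1 (Vapnik and Chervonenkis, 1971). Letting $t\downarrow0$ gives $\limsup D_n\le w(0+)$.

Next let $U$ be extreme, and let $C_n$ be the hull of the observations which fall in $U$. Then $P(C_n\cap U)=0$, while $P_n(C_n\cap U)=P_n(U)\to P(U)$. Condition on which observations fall in $U$ and on their values. This fixes $C_n$, and the others are a sample from $P(\cdot\mid U^c)$. Hoeffding's inequality and the Borel–Cantelli lemma give $(P_n-P)(C_n-U)\to0$. Hence $\liminf D_n\ge P(U)$ with probability 1.

By Lemma 2(c), $D_n\to w(0+)$. By part (a), $\beta(C)\le w(0+)$ for all $C$, and by parts (b) and (c) equality holds for some $C$. ∎

The limit is zero exactly when each $P^{(i)}$ vanishes on the boundaries in $F_i$ of convex subsets of $F_i$, which is the condition of Eddy and Hartigan.

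**3. The rate of uniform convergence.** Let $p_m$ be the probability that $m$ observations from $P$ are in *convex position*, meaning that none is in the hull of the others; put $p_0=1$. For $\lambda\ge1$ define
$$v(\lambda)=\sup_{s\ge1}s^{-2/3}w(s/\lambda).$$
This function is nonincreasing, and $\lambda v(\lambda)\ge1$ by (2).

LEMMA 3. *With $\kappa=66k+e^{49}$, for all $\lambda\ge1$,*
$$\sum_{m\ge0}\frac{\lambda^mp_m}{m!}\le\exp\{\kappa\lambda v(\lambda)\}.$$

(This lemma is what keeps logarithms out of the upper bound. The idea is to reveal a sample in convex position one point at a time. Either a new point carries much information about the next one, or the conditional law of the next point is shallow. In the second case the definition of $w$ forces that law to be concentrated relative to $P$.)

PROOF. Put $\varepsilon=v(\lambda)$ and $L=\lambda\varepsilon$, so that $w(t)\le\varepsilon\{1+(\lambda t)^{2/3}\}$ for all $t>0$. It is enough to prove
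$$\log(p_m/\varepsilon^m)\le49m+66kL.\tag{3}$$
Assume $m\ge1$ and $p_m>0$. Let $Y_1,\dots,Y_m$ be a sample conditioned to be in convex position; these variables are exchangeable. For $0\le j<m$, let $\nu_j=f_jP$ be the conditional law of $Y_{j+1}$ given $Y_1,\dots,Y_j$. Put
$$u_j=-E\log\{\varepsilon f_j(Y_{j+1})\},\qquad\delta_j=E\,d(Y_{j+1},\nu_j).$$
The $u_j$ are finite, because each $(Y_1,\dots,Y_j)$ has a bounded density with respect to $P^{\otimes j}$. Multiplying the conditional densities gives $\sum_{j<m}u_j=\log(p_m/\varepsilon^m)$.

First bound $\delta_j$ for $j\le m-2$. Let $\mu$ be the law of $(Y_1,\dots,Y_{j+2})$. Let $\mu'$ be the law obtained by drawing the last two points independently from $\nu_j$, given the first $j$. By exchangeability, the relative entropy of $\mu$ with respect to $\mu'$ is
$$E\log\{f_{j+1}(Y_{j+2})/f_j(Y_{j+2})\}=u_j-u_{j+1}\ge0.$$
Let $G$ be the event that point $j+1$ advances on point $j+2$, relative to the first $j$. Lemma 1(b) gives $\mu(G)\le(k+1)/(j+1)$. Under $\mu'$ the last point is almost surely outside the hull of the first $j$, so Lemma 1(a) gives $\mu'(G)\ge\delta_j$.

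The relative entropy is at least $\int\phi\,d\mu-\log\int e^\phi d\mu'$ for any bounded $\phi$. With $\phi=-1_G$ this is at least $\frac12\mu'(G)-\mu(G)$. Therefore
$$\delta_j\le2\Big\{\frac{k+1}{j+1}+u_j-u_{j+1}\Big\}.\tag{4}$$

Next bound $u_j$ for $j<m$. For $M,\tau>0$, the restriction of $\nu_j/M$ to $\{f_j\le M,\ d(\cdot,\nu_j)<\tau\}$ is at most $P$ and is $\tau/M$-shallow. With Markov's inequality this gives
$$\Pr\{f_j(Y_{j+1})\le M\}\le\frac{\delta_j}\tau+Mw(\tau/M)\le\frac{\delta_j}\tau+M\varepsilon+(M\varepsilon)^{1/3}(L\tau)^{2/3}.$$
Put $b=1+L\delta_j$, and for $z\ge0$ choose $M\varepsilon=b^{-2}e^{-z}$ and $L\tau=be^{z/5}$. Each of the three terms is at most $e^{-z/5}$. So $-\log\{\varepsilon f_j(Y_{j+1})\}$ exceeds $2\log b+z$ with probability at most $3e^{-z/5}$, and
$$u_j\le15+2\log(1+L\delta_j).\tag{5}$$
In particular $u_j\le15+2L$.

To combine these bounds, put $c=8(k+1)L$ and $a_j=(j+1)(u_j-u_{j+1})\ge0$. By (4), $1+L\delta_j\le\{1+c/(j+1)\}(1+a_j/4)$, and then (5) gives
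$$u_j\le15+2\log\{1+c/(j+1)\}+\tfrac12a_j\qquad(j\le m-2).$$
If no $u_j$ is positive, (3) holds. Otherwise let $J$ be the last index with $u_J>0$. Then
$$\sum_{j<J}a_j=\sum_{j<J}u_j-Ju_J\le\sum_{j<J}u_j,$$
and
$$\sum_{j<m}\log\Big(1+\frac c{j+1}\Big)\le\int_0^m\log\Big(1+\frac cx\Big)dx=m\log\Big(1+\frac cm\Big)+c\log\Big(1+\frac mc\Big)\le c+m.$$
It follows that $\sum_{j<J}u_j\le34m+4c$. Adding $u_J\le15+2L$ and the remaining nonpositive terms proves (3). ∎

The lower bound needs many halfspaces which can be removed independently of each other.

LEMMA 4. *Let $Q$ be a finite measure and $t>0$. There are a measure $Q'\le Q$ and finitely many halfspaces $H_j$, each with $Q(H_j)<t$, such that*

(a) *every halfspace $H$ with $Q(H)<t$ has $Q'(H)<t/4$;*

(b) *the sets $B_j=H_j-\bigcup_{i\ne j}H_i$ satisfy $\sum Q(B_j)\ge(|Q|-|Q'|)/64$.*

PROOF. Choose halfspaces $H_1,H_2,\dots$ for as long as possible, subject to $Q(H_j)<t$ and $Q(G_j)\ge t/4$, where $G_j=H_j-\bigcup_{i<j}H_i$. The process ends after some number $m\ge0$ of steps. Let $Q'$ be the restriction of $Q$ to the complement of their union. Then (a) holds, and $|Q|-|Q'|\le mt$.

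Retain each $H_j$ independently with probability $\frac18$, and form the $B_j$ from the retained halfspaces only. The set $B_j$ includes the part of $G_j$ outside all later retained halfspaces. Since the $G_j$ are disjoint,
$$E\sum Q(B_j)\ge\frac18\sum_jQ(G_j)-\frac1{64}\sum_i\sum_{j<i}Q(G_j\cap H_i)\ge\frac{mt}{32}-\frac{mt}{64}.$$
Some retained family therefore satisfies (b). ∎

THEOREM 2. *There is an absolute constant $K$ such that, for every $k$, every distribution $P$ in $R^k$ and every $n\ge1$,*
$$\frac1{K\sqrt n}\sup_{t\ge1/n}\frac{w(t)}{\sqrt t}\;\le\;ED_n+\frac1{\sqrt n}\;\le\;\frac{Kk}{\sqrt n}\int_{1/n}^\infty\frac{w(t)}{t^{3/2}}\,dt.$$

PROOF. Let $\sigma_i$ be independent symmetric signs, independent of the observations $X_i$, and put
$$R_n=E\sup_{C\in\mathscr C}\frac1n\sum_{i\le n}\sigma_i1_C(X_i).$$
The symmetrization inequalities (van der Vaart and Wellner, 1996, Section 2.3) give $ED_n\le4R_n$ and $R_n\le2ED_n+n^{-1/2}$. The integral in the theorem is at least 2, so it suffices to prove both bounds for $R_n$.

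*Upper bound.* Given $\lambda\ge1$, retain each observation independently with probability $\min(1,\lambda/n)$. Let $Z$ be the number of different subsets of the retained observations cut out by convex sets. Each such subset is determined by the vertices of its hull, which are in convex position. By Lemma 3,
$$EZ\le\sum_m\binom nm\Big(\frac\lambda n\Big)^mp_m\le\exp\{\kappa\lambda v(\lambda)\}.\tag{6}$$

Let $N=N(\eta)$ be the largest size of a family of convex sets with pairwise distances $P_n(A\triangle B)>\eta$. Fix the sample and such a family. Two members agree on the retained observations with probability at most $e^{-\lambda\eta}$. If $m_A$ counts the members which agree there with $A$, then $Z\ge\sum_A1/m_A$. By Jensen's inequality, the conditional mean of $Z$ is at least $N/(1+Ne^{-\lambda\eta})$. This is at least $\frac12e^{\lambda\eta}$ when $N\ge e^{\lambda\eta}$, so
$$\Pr\{\log N(\eta)\ge\lambda\eta\}\le2\exp\{\kappa\lambda v(\lambda)-\lambda\eta\}.$$
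Take $\eta_j=2\kappa v(2^j)$. For $\eta=\eta_j$ and every $\lambda\ge2^j$, the right side is at most $2e^{-\lambda\eta_j/2}$. Integration gives
$$E\log N(\eta_j)\le2^j\eta_j+4\le2^{j+1}\eta_j.$$

Let $2^J\le n<2^{J+1}$. Given the sample, choose a maximal $\eta_j$-separated family at each level $j\le J$. Since $\eta_0>1$, level 0 may consist of the empty set alone. Link each set at level $j$ to a set at level $j-1$ within distance $\eta_{j-1}$. Over these links, the largest increment of the signed average has conditional mean at most $\{2\eta_{j-1}\log N(\eta_j)/n\}^{1/2}$. Every convex set is within $\eta_J$ of a set at level $J$. Hence
$$R_n\le\eta_J+\frac2{\sqrt n}\sum_{j=1}^J2^{j/2}\eta_{j-1}\le\frac{6\kappa}{\sqrt n}\sum_{j=0}^J2^{j/2}v(2^j).$$
By (2), $v(2^j)\le2\sum_{i=0}^j2^{-2(j-i)/3}w(2^{-i})$. Interchanging the sums gives
$$\sum_{j=0}^J2^{j/2}v(2^j)\le20\sum_{i=0}^J2^{i/2}w(2^{-i})\le40\int_{1/n}^\infty\frac{w(t)}{t^{3/2}}\,dt,$$
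as required.

*Lower bound.* For $Q\le P$, mark the observations independently, $X_i$ being marked with probability $(dQ/dP)(X_i)$. Let $S(A)$ be the sum of the signs of the marked observations in $A$. Averaging over the other signs shows that $E\sup_CS(C)\le nR_n$.

Suppose first that $Q$ is $1/n$-shallow. Let $V$ be the set of marked observations which are outside the hull of the other marked ones. A marked observation lies in a halfspace of $Q$-measure less than $1/n$, and belongs to $V$ if that halfspace holds no other marked observation. So $V$ has expected size at least $n|Q|(1-1/n)^{n-1}\ge n|Q|/e$. Let $C$ be the hull of the marked observations, omitting the members of $V$ with negative sign. Then $ES(C)$ is half the expected size of $V$, whence
$$|Q|\le2eR_n.\tag{7}$$

Now let $Q\le P$ be arbitrary, let $t\ge1/n$, and apply Lemma 4. Let $C$ be the complement of the union of those $H_j$ for which $S(B_j)<0$. This set is convex. It includes $B_j$ if $S(B_j)\ge0$, and otherwise misses $B_j$. Given the points and marks, the signs outside $\bigcup B_j$ are independent of $C$. Therefore $ES(C)=\frac12\sum E|S(B_j)|$.

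With $q=Q(B_j)<t$, the second moment of $S(B_j)$ is $nq$ and the fourth is at most $nq+3(nq)^2$. Hölder's inequality gives
$$E|S(B_j)|\ge nq(1+3nq)^{-1/2}\ge\tfrac12q\sqrt{n/t}.$$
By Lemma 4(b),
$$|Q|-|Q'|\le256R_n\sqrt{nt}.\tag{8}$$

Finally let $Q_0\le P$ be $t$-shallow, with $t\ge1/n$. Put $t_i=4^{-i}t$, and obtain $Q_{i+1}$ from $Q_i$ by Lemma 4 with parameter $t_i$. By part (a), $Q_i$ is $t_i$-shallow. Apply (8) as long as $t_i\ge1/n$, and apply (7) at the first $i$ with $t_i<1/n$. Adding gives $|Q_0|\le(512+2e)R_n\sqrt{nt}$, and the same bound follows for $w(t)$. ∎

COROLLARY. *Let $0<\alpha<\frac12$.*

(a) *The following are equivalent: $w(t)=O(t^\alpha)$ as $t\to0$; $ED_n=O(n^{-\alpha})$; $D_n=O(n^{-\alpha})$ with probability 1.*

(b) *Suppose that $w(st)\le as^\alpha w(t)$ for some $a$ and all $s\ge1$, $t>0$. Then with probability 1, $D_n/w(1/n)$ eventually lies between two positive constants depending only on $a$, $\alpha$ and $k$.*

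PROOF. Changing one observation changes $D_n$ by at most $1/n$, so $\Pr\{|D_n-ED_n|>x\}\le2e^{-2nx^2}$ (McDiarmid, 1989). Thus $D_n-ED_n=o(n^{-\alpha})$ with probability 1. Both parts now follow from Theorem 2, taking $t=1/n$ in the lower bound. In (b), note that $w(1/n)\ge n^{-\alpha}/a$. ∎

**4. The central limit theorem over convex sets.** Let $G_P$ be the centred Gaussian process with covariance $P(A\cap B)-P(A)P(B)$. A family of sets is *pregaussian* if $G_P$ has a version whose paths on the family are bounded and uniformly continuous for the distance $P(A\triangle B)$. It is a *Donsker class* if, in addition, $\sqrt n(P_n-P)$ converges in law to that version in the supremum norm.

Giné and Zinn (1984) proved that a countable pregaussian family of sets is a Donsker class if $n^{-1/2}\log Z_n\to0$ in probability, where $Z_n$ is the number of subsets of the sample which it cuts out. Talagrand (1988) showed that this condition is also necessary. For convex sets it turns out to be automatic.

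THEOREM 3. *For every distribution $P$ in $R^k$, the family $\mathscr C$ is a Donsker class if and only if it is pregaussian. In that case $w(t)=o(\sqrt t)$ as $t\to0$.*

PROOF. Assume that $\mathscr C$ is pregaussian. Let $W_Q$ denote the centred Gaussian process with covariance $Q(A\cap B)$. Then $W_P$ may be written $G_P+\zeta P$, with $\zeta$ an independent standard normal variable, so its paths too are bounded and uniformly continuous. Consequently $\mathscr C$ has a finite $\delta$-net, of size $N_\delta$ say, for each $\delta>0$. Also
$$\omega(\delta)=E\sup_{P(A\triangle B)\le\delta}\{W_P(A)-W_P(B)\}$$
is finite and tends to 0 with $\delta$.

Let $\gamma(a)$ be the supremum of $E\max_{A\in\mathscr A}W_Q(A)$ over finite families $\mathscr A\subset\mathscr C$ and measures $Q\le P$ with $|Q|\le a$. The process $W_P$ has the law of an independent sum $W_Q+W_{P-Q}$. Replacing each set by a neighbour in the net and using Jensen's inequality gives
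$$\gamma(a)\le\omega(\delta)+(2a\log N_\delta)^{1/2}.$$
Thus $\gamma$ is bounded and $\gamma(0+)=0$.

Repeat the construction leading to (8), with $W_Q$ in place of $S$. The random convex set $C$ ranges over a finite family, and
$$EW_Q(C)=\sum\{Q(B_j)/2\pi\}^{1/2}\ge(2\pi t)^{-1/2}\sum Q(B_j).$$
So for every $t>0$, the measure $Q'$ of Lemma 4 satisfies $|Q|-|Q'|\le64\sqrt{2\pi t}\,\gamma(|Q|)$.

Let $Q_0\le P$ be $t$-shallow, and form the whole sequence $Q_i$ as in the proof of Theorem 2. If $Q_0(H)<t$, then $Q_i(H)<4^{-i}t$ by Lemma 4(a). Countably many such halfspaces carry $Q_0$, and so $|Q_i|\to0$. Adding the losses of mass gives
$$w(t)\le128\sqrt{2\pi t}\;\gamma(w(t)).$$
It follows first that $w(t)=O(\sqrt t)$, and then that $w(t)=o(\sqrt t)$.

Hence
$$\sqrt n\,v(n)=\sup_{s\ge1}s^{-1/6}\frac{w(s/n)}{\sqrt{s/n}}\to0.$$
By (6) with $\lambda=n$, $\log EZ_n=o(\sqrt n)$. Markov's inequality and the theorem of Giné and Zinn show that $\mathscr C_0$ is a Donsker class. Since $\mathscr C_0$ is dense in $\mathscr C$ for the measure $P+P_n$, the supremum of the increments of $\sqrt n(P_n-P)$ over pairs with $P(A\triangle B)<\delta$ is the same for both families. So $\mathscr C$ inherits asymptotic equicontinuity, and is a Donsker class. The converse is part of the definition. ∎

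**5. Acknowledgment.** Several ideas are borrowed. The decomposition over flats and the use of the sample hull in Theorem 1 come from Eddy and Hartigan (1977). Lemma 1 is a case of the sampling lemma of Gärtner and Welzl (2001), and a bound of the same kind in terms of depth is given by Hayakawa, Lyons and Oberhauser (2023). The estimate behind (7) is the lower bound of Bárány and Larman (1988) and Bárány et al. (2020). Conditioning on part of a configuration and measuring the remaining dependence by relative entropy, as in Lemma 3, is the method of Kozma and Samotij (2023). That lemma was also suggested by the container theorems of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). Subsampling a separated family and chaining go back to Dudley (1978).
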